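\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb R}
\def\C{{\bf C}}
\def\V{{\mathcal V}}
\def\W{{\mathcal W}}
\def\U{{\mathcal U}}

\title{Stable controllability and optimal control\\ for continuous dynamics with unique trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control systems whose dynamics is merely continuous, has linear growth, and has unique trajectories in both time directions. No reversibility is assumed, so a drift is allowed. Controls are piecewise constant with values in a locally connected compact set or, for control-affine systems, measurable with values in a convex compact set. We prove that exact controllability on an open set persists, between the points of any given compact subset, under all sufficiently small uniform perturbations. Time bounds grow at most by a factor depending on the dimension. This extends theorems of Sussmann and Grasse for differentiable fields. If the system is small-time locally controllable in both directions on the compact boundary of a target, then the cost bound given by a Minimum Restraint Function for {\it approaching} the target holds, up to an arbitrarily small error, for {\it reaching} it with every sufficiently close dynamics. The proof replaces the rank of the end-point map by a homological comparison of forward and backward trajectories.
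\end{abstract}

\section{Introduction}

Let $A\subset\R^m$ be compact and let $f:\R^n\times A\to\R^n$ be continuous. We say that the system
\begin{equation}\label{ode}
\dot z(t)=f(z(t),\alpha(t)),\qquad \alpha(t)\in A,
\end{equation}
is {\it controllable on} a nonempty open set $\Omega\subset\R^n$ if each point of $\Omega$ can be steered exactly to each point of $\Omega$ in finite time. Trajectories are allowed to leave $\Omega$. We ask whether this property survives a small error in $f$.

Under the assumptions on growth and on controls listed in Subsection \ref{statement}, the answer (Theorem \ref{main}) is the following.

\medskip
{\it Suppose that the trajectories of (\ref{ode}) are unique in both time directions and that (\ref{ode}) is controllable on $\Omega$. Given a compact set $K\subset\Omega$, every continuous dynamics that is uniformly close enough to $f$ steers each point of $K$ exactly to each point of $K$.}
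\medskip

The question is prompted by the work of Motta and Rampazzo \cite{MR}. For a merely continuous dynamics and a Lagrangian $l\ge0$, they show that a Minimum Restraint Function $U$, with multiplier $\bar p_0>0$, allows one to approach a target with infimal cost at most $U/\bar p_0$. They distinguish approaching from reaching, and they name robustness among their motivations. The strict inequality defining $U$ survives small perturbations on compact sets away from the target, but it gives no information on the last stretch of a perturbed trajectory. Theorem \ref{cost} deals with that stretch, assuming two-sided local controllability.

For differentiable fields, the stability of controllability is due to Sussmann \cite{Su}. Grasse \cite{G} proved it for perturbations that are small in the fine $C^0$ topology; see \cite{GS} and \cite{BT} for related results on piecewise constant controls. The classical method is to find a control at which the end-point map has rank $n$. For driftless Lipschitz fields, Antonelli, Le Donne and Nicolussi Golo \cite{ALN} obtain the convergence of control distances by {\it assuming} a degree condition on the end-point map. For continuous foliations there is a parallel, reversible problem, that of stable accessibility. It is treated by Didier \cite{Di} and by Avila and Viana \cite{AV} in center dimensions one and two.

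Two obstacles arise in our setting. A continuous end-point map can cover an open set in the way a Peano curve does, and such a covering can be destroyed by arbitrarily small perturbations (Example \ref{peano}). Moreover, in the presence of a drift a motion cannot be undone. We first obtain a degree condition for a bounded number of alternating forward and backward motions. The main device of the paper, an exchange property (Proposition \ref{exchange}), then removes the backward motions one at a time.

The rest of this section contains the statements and some definitions. Section \ref{heur} describes the idea of the proof and gives two examples. The theorems are proved in Section \ref{proof}, using two propositions whose proofs occupy Section \ref{tech}. Section \ref{last} comments on the hypotheses of Theorem \ref{cost}.

\subsection{Precise statement of the main results}\label{statement}

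We assume the following.
\begin{itemize}
\item[(H1)] $A$ is compact, $f$ is continuous, and $|f(x,a)|\le M(1+|x|)$ for some $M$.
\item[(H2)] One of two settings is fixed:
\begin{itemize}
\item[(PC)] $A$ is locally connected (for instance finite or convex), and the {\it admissible controls} are the piecewise constant ones;
\item[(AF)] $A$ is convex, $f$ is affine in $a$, and the {\it admissible controls} are the measurable ones.
\end{itemize}
\item[(H3)] For every admissible control, two solutions of (\ref{ode}) that agree at one time agree at all times.
\end{itemize}
A {\it perturbation} is any continuous map $\tilde f:\R^n\times A\to\R^n$. It need not be affine in $a$, nor have unique trajectories. We say that it steers $x$ to $y$ if at least one of its trajectories does. The supremum norm on $\R^n\times A$ is denoted by $\|\cdot\|$.

\begin{Theorem}\label{main}
Assume {\rm (H1)--(H3)}. Let (\ref{ode}) be controllable on $\Omega$ by admissible controls, and let $K\subset\Omega$ be compact.
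\begin{itemize}
\item[\bf (i)] There are $\delta,\bar T>0$ and an integer $\bar\nu$ with the following property. Every perturbation with $\|\tilde f-f\|\le\delta$ steers each point of $K$ to each point of $K$ in time at most $\bar T$, by a piecewise constant control with at most $\bar\nu$ pieces.
\item[\bf (ii)] If (\ref{ode}) steers each point of $\Omega$ to each point of $\Omega$ in time at most $T$, one can take $\bar T=c_nT$, where $c_n$ depends only on $n$.
\item[\bf (iii)] If $\Omega=\R^n$, there is a continuous function $\delta(x)>0$ such that every perturbation with $|\tilde f(x,a)-f(x,a)|\le\delta(x)$ for all $(x,a)$ is controllable on $\R^n$ by piecewise constant controls.
\end{itemize}
\end{Theorem}

Now let $\C\ne\emptyset$ be a closed target with compact boundary, and let $l\ge0$ be continuous on $\R^n\times A$. Following \cite{MR}, for $x\notin\C$ set
$$
\V(x)\doteq\inf\int_0^{T_z}l(z,\alpha)\,dt .
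$$
The infimum is over the solutions $z:[0,T_z[\,\to\R^n\setminus\C$ of (\ref{ode}), with $T_z\le+\infty$, such that $z(0)=x$ and ${\rm dist}(z(t),\C)\to0$ as $t\to T_z$. The control must be admissible on compact subintervals.

A {\it Minimum Restraint Function} with multiplier $\bar p_0>0$ is a continuous proper function $U$ on $\overline{\R^n\setminus\C}$ which vanishes on $\partial\C$, is positive and locally semiconcave outside $\C$, and satisfies
$$
\min_{a\in A}\big\{\langle p,f(x,a)\rangle+\bar p_0\,l(x,a)\big\}<0
$$
for all $x\notin\C$ and all limiting gradients $p$ of $U$ at $x$.

\begin{Theorem}\label{cost}
Assume {\rm (H1)--(H3)}. Suppose that, for every $\bar x\in\partial\C$ and $T>0$, all points of some neighborhood of $\bar x$ can be steered to $\bar x$, and reached from $\bar x$, by admissible controls in time at most $T$.

Let $f_j$ and $l_j\ge0$ be continuous, with $\|f_j-f\|+\|l_j-l\|\to0$, and let $x_j\to x\notin\C$. Let $\W_j(x_j)$ be the infimum of $\int l_j$ over the trajectories of $f_j$, with piecewise constant controls, which start at $x_j$ and reach $\C$ in finite time. Then:
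\begin{itemize}
\item[\bf (i)] $\limsup_j\W_j(x_j)\le\V(x)$;
\item[\bf (ii)] $\limsup_j\W_j(x_j)\le U(x)/\bar p_0$ for every Minimum Restraint Function $U$ of $(f,l)$ with multiplier $\bar p_0>0$;
\item[\bf (iii)] in the setting {\rm (AF)}, if $l$ is convex in $a$ and $\inf l>0$, then $\lim_j\W_j(x_j)=\V(x)$.
\end{itemize}
\end{Theorem}

\begin{Remark}{\rm
In the setting (PC), hypothesis (H3) just says that each field $f(\cdot,a)$ has a unique flow. In both settings it holds for Osgood fields. It also holds, whatever the modulus of continuity, for triangular systems $\dot z_i=g_i(z_1,\dots,z_{i-1},\alpha)$.}
\end{Remark}

\begin{Remark}{\rm
The theorems have content even for $\tilde f=f$. In the setting (AF), Theorem \ref{main} shows that controllability by measurable controls implies controllability by piecewise constant ones. Theorem \ref{cost} shows that, under its hypotheses, reaching the target costs no more than approaching it.}
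\end{Remark}

\subsection{Basic definitions}

We use singular homology and cohomology with coefficients in $\mathbb Z/2$, and the usual products \cite{Sp}. The support of a chain $\kappa$ is $|\kappa|$. For a closed set $D\subset X$ we write $H_*(X\,|\,D)\doteq H_*(X,X\setminus D)$, and likewise in cohomology. The generator of $H^n(\R^n\,|\,0)$ is $\mu$.

\begin{Definition}{\rm (Crossing).}
A {\rm family} is a topological space $X$ with a continuous map $\xi:X\to\R^n$. Two families $(X,\xi)$ and $(Z,\zeta)$ {\rm cross} if the class
$$
\mu_{XZ}\doteq(\xi-\zeta)^*\mu\in H^n\big(X\times Z\,|\,\{\xi=\zeta\}\big)
$$
is not zero. A point $y$ is an {\rm essential value} of $X$ if $X$ crosses the one-point family $\{y\}$.
\end{Definition}

Since the coefficients form a field, crossing means that $\langle\mu_{XZ},e\rangle=1$ for some $n$-chain $e$ with $\xi\ne\zeta$ on $|\partial e|$. If a subset of $X$ crosses $Z$, so does $X$. If $y$ is an essential value, there is $\varepsilon>0$ such that, for every continuous $\tilde\xi:X\to\R^n$,
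\begin{equation}\label{stable}
\sup_X|\tilde\xi-\xi|<\varepsilon,\quad|\tilde y-y|<\varepsilon\quad\Longrightarrow\quad\tilde y\in\tilde\xi(X).
\end{equation}
Indeed, take $2\varepsilon={\rm dist}(y,\xi(|\partial e|))$. The linear homotopy from $\xi-y$ to $\tilde\xi-\tilde y$ has no zero on $|\partial e|$, so $\tilde\xi-\tilde y$ has a zero on $|e|$.

\begin{Definition}{\rm (Germs).}
A {\rm germ over $y$} is a pair $(X,K)$, where $(X,\xi)$ is a family and $K\subset\xi^{-1}(y)$ is compact. For two germs over $y$, we write $(X,K)\preceq(Y,K')$ if for each open $Y'\supset K'$ there is an open $X'\supset K$ such that every family which crosses $X'$ also crosses $Y'$.
\end{Definition}

The relation $\preceq$ is transitive. It is preserved by finite disjoint unions, since a family crosses such a union exactly when it crosses one of its parts.

\begin{Definition}{\rm (Isotopies).}
An {\rm isotopy} is a collection $(\theta_u)_{u\in[0,1]}$ of homeomorphisms of $\R^n$ such that $\theta_ux$ and $\theta_u^{-1}x$ are continuous in $(u,x)$. No $\theta_u$ is required to be the identity. The isotopy is {\rm transitive on} a nonempty open set $\Omega$ if for all $x,y\in\Omega$ there is $u$ with $\theta_ux=y$.

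In that case, the {\rm forward family} of length $L$ from $x\in\Omega$ is
$$
[0,1]^L\ni(u_L,\dots,u_1)\longmapsto\theta_{u_L}\cdots\theta_{u_1}x .
$$
A germ $(X,K)$ is a {\rm forward germ} of length at most $L$ if $X$ is a finite disjoint union of forward families of length at most $L$ from points of $\Omega$. {\rm Backward} families and germs are defined with $\theta_u^{-1}$ in place of $\theta_u$.
\end{Definition}

A {\it continuum} is a nonempty compact connected metric space. We need four classical facts; see \cite{N} for the first three and \cite{W} for the last.
\begin{itemize}
\item[(F1)] A locally connected continuum is a continuous image of $[0,1]$.
\item[(F2)] If no subcontinuum of a compact metric space $X$ meets both of the closed sets $F_0,F_1$, then $X$ is a disjoint union of compact sets $X_0\supset F_0$ and $X_1\supset F_1$.
\item[(F3)] The subcontinua of a compact metric space form a compact set for the Hausdorff distance.
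\item[(F4)] (Mountain climbing.) If $g,g':[0,1]\to[0,1]$ are piecewise linear and fix $0$ and $1$, then $g\circ\sigma=g'\circ\sigma'$ for some continuous $\sigma,\sigma':[0,1]\to[0,1]$ which fix $0$ and $1$.
\end{itemize}

\section{Heuristics of the proof and some examples}\label{heur}

\subsection{Forward and backward variations}

Suppose for a moment that $f$ is smooth. At a point $y$, consider the first order variations of the final points of trajectories arriving at $y$. Consider also the variations of the initial points of trajectories leaving $y$ towards a fixed destination. Transport along a trajectory identifies the variations of its final point with those of its initial point. If trajectories can be closed into loops, a dimension count shows that the largest forward and backward spaces of variations at $y$ coincide. Thus, to first order, whatever can be achieved by moving backward can be achieved by moving forward.

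For continuous fields, $\preceq$ replaces the inclusion of subspaces. The dimension count is replaced by the following observation. Prefix a loop to all controls, and repeat this $2^n$ times. At one of these steps, some local homology class of the end-point map must survive (Lemma \ref{tower}). A cup product then shows that whatever crosses the forward variations of the loop also crosses a backward family.

This comparison holds only for germs, and neighborhoods shrink each time it is used. For this reason the number of alternating motions in Proposition \ref{alternating} below must not depend on their size.

\subsection{Some examples}

\begin{Example}{\rm
Hypothesis (H3) cannot be dropped. The system $\dot z=\alpha\sqrt{|z|}$, $|\alpha|\le1$, is controllable on $\R$. The dynamics $a\min\{\sqrt{|x|},|x|/\delta\}$ is $\delta$-close to it, and none of its trajectories crosses the origin.}
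\end{Example}

\begin{Example}\label{peano}{\rm
Reaching an open set is not a stable property, even under (H1)--(H3). Let $\gamma:\R\to[0,1]^2$ be uniformly continuous, with $\gamma([-1,1])=[0,1]^2$. For $i=1,2,3$, let $\chi_i\ge0$ be continuous, supported in $[i-1,i]$, and of integral one. On $\R\times\R\times\R^2$ consider
$$
\dot\tau=1,\qquad\dot s=\alpha\,\big(\chi_1(\tau)+2\chi_3(\tau)\big),\qquad\dot y=\chi_2(\tau)\,\gamma(s),\qquad|\alpha|\le1 .
$$
Starting at the origin, we can choose any $s_1\in[-1,1]$ during the first unit of time. The second unit gives $y=\gamma(s_1)$, and during the third we can move $s$ anywhere in $[-1,1]$. So the reachable set contains $[3,+\infty[\,\times[-1,1]\times[0,1]^2$.

Now replace $\gamma$ by a uniformly close Lipschitz curve $\tilde\gamma$. Reachable points satisfy $y=\tilde\gamma(s)\int_0^\tau\chi_2$ if $\tau\le2$, and $y\in\tilde\gamma(\R)$ if $\tau\ge2$. They form a set of measure zero. Hence the proof of Theorem \ref{main} has to use the possibility of coming back.}
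\end{Example}

\section{Proof of the main results}\label{proof}

\subsection{Preliminary results}

The next two propositions are proved in Section \ref{tech}.

\begin{Proposition}\label{exchange}
Let an isotopy be transitive on $\Omega$, and let $y\in\Omega$. For every forward germ $(X,K)$ over $y$ of length at most $L$, there is a backward germ $(Y,K')$ over $y$, of length at most $2^n(L+1)$, such that $(X,K)\preceq(Y,K')$. The same holds with forward and backward interchanged.
\end{Proposition}

\begin{Proposition}\label{alternating}
There is an integer $N_0=N_0(n)$ with the following property. Let $(\theta_u)$ be an isotopy, $x_0\in\R^n$, and $I\subset[0,1]$ a compact interval such that $\{\theta_ux_0:u\in I\}$ has nonempty interior. Then $x_0$ is an essential value of the family
$$
I^{2N_0}\ni(u_{2N_0},\dots,u_1)\longmapsto\theta_{u_{2N_0}}^{-1}\theta_{u_{2N_0-1}}\cdots\theta_{u_2}^{-1}\theta_{u_1}x_0 .
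$$
\end{Proposition}

Fix $u_*\in[0,1]$. For an isotopy $\theta$ and a germ $G=(X,K)$ over $y$, let $\theta G$ be the germ $([0,1]\times X,\{u_*\}\times K)$ over $\theta_{u_*}y$, with the map $(u,v)\mapsto\theta_u\xi(v)$.

\begin{Lemma}\label{sweep}
If $G\preceq G'$, then $\theta G\preceq\theta G'$.
\end{Lemma}

\noindent{\sc Proof.} Let $I\subset[0,1]$ be an interval. On $I\times\R^n\times\R^n$, the maps $\theta_ux-\theta_ux'$ and $x-x'$ have the same zero set. The $n$-th cohomology of this space, relative to the complement of that set, is $\mathbb Z/2$, and it is detected on a slice $\{u\}\times\R^n\times\{0\}$. Both maps are homeomorphisms on the slice, so they pull $\mu$ back to the same class. Substitute $x=\xi$ and $x'=\theta_u^{-1}\zeta$. For any two families we obtain
\begin{equation}\label{adj}
(I\times X,\theta_u\xi)\hbox{ crosses }(Z,\zeta)\iff(X,\xi)\hbox{ crosses }(I\times Z,\theta_u^{-1}\zeta).
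\end{equation}

Let $G=(X,K)$ and $G'=(Y,K')$. A neighborhood of $\{u_*\}\times K'$ contains one of the form $I\times Y'$, with $I$ and $Y'$ open. Choose $X'$ for $Y'$ as in the definition of $\preceq$. If $Z$ crosses $I\times X'$, then $I\times Z$ crosses $X'$ by (\ref{adj}), and hence it crosses $Y'$. By (\ref{adj}) again, $Z$ crosses $I\times Y'$. \hfill$\Box$

\subsection{Essential values of transitive isotopies}

\begin{Theorem}\label{top}
There is an integer $N=N(n)$ such that, if an isotopy is transitive on $\Omega$ and $x,y\in\Omega$, then $y$ is an essential value of the forward family of length $N$ from $x$.
\end{Theorem}

\noindent{\sc Proof.} Fix $x_0\in\Omega$ and a closed ball $B\subset\Omega$. The curve $u\mapsto\theta_ux_0$ covers $B$. By bisection we find nested compact intervals $I_i$, shrinking to a point $u_*$, such that each set $B\cap\{\theta_ux_0:u\in I_i\}$ has nonempty interior. Then $x_1\doteq\theta_{u_*}x_0\in B\subset\Omega$.

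Let $G_0$ be the one-point germ over $x_0$. Set $G_{k+1}=\theta G_k$ for even $k$, and $G_{k+1}=\theta^{-1}G_k$ for odd $k$. These germs lie alternately over $x_0$ and $x_1$. Set $L_1=1$ and $L_{k+1}=2^n(L_k+1)+1$.

We claim that, for $k\ge1$, one has $G_k\preceq G_k'$ for a germ $G_k'$ of length at most $L_k$ which is forward for odd $k$ and backward for even $k$. Take $G_1'=G_1$. If the claim holds for an odd $k$, Proposition \ref{exchange} gives a backward germ $G''$ of length at most $2^n(L_k+1)$ with $G_k\preceq G''$. By Lemma \ref{sweep}, $G_{k+1}\preceq\theta^{-1}G''$, and the latter is a backward germ of length at most $L_{k+1}$. The even case is symmetric.

One more use of Proposition \ref{exchange} gives $G_{2N_0}\preceq(Y,K')$, where $(Y,K')$ is a forward germ of length at most $L\doteq L_{2N_0+1}$. Thus $(u_*,\dots,u_*)$ has a neighborhood $X'$ in $[0,1]^{2N_0}$ such that every family crossing $X'$ crosses $Y$. For large $i$ one has $I_i^{2N_0}\subset X'$. By Proposition \ref{alternating}, the point $x_0$ crosses $X'$. So $x_0$ is an essential value of a forward family of some length $L'\le L$, from some $x'\in\Omega$.

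Let $N=L+2$. By transitivity, choose $N-L'-1$ parameters whose composition carries $x$ to $x'$, and one parameter which carries $x_0$ to $y$. Freeze the first $N-L'-1$ parameters and the last one at these values, in the forward family of length $N$ from $x$. Since homeomorphisms preserve essential values, $y$ is an essential value of the resulting subfamily. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

{\it Step 1: spaces of controls.} Extend a control $\alpha:[0,\tau]\to A$ by zero, and its trajectories by their final values. Define the distance between two controls as
$$
|\tau-\tau'|+\sup_t\Big|\int_0^t(\alpha-\alpha')\Big| .
$$
For finite $S$, let $\U_{\nu,S}$ be the set of piecewise constant controls with at most $\nu$ pieces and duration at most $S$. In the setting (AF) we also allow $\nu=\infty$, meaning all measurable controls of duration at most $S$.

For finite $\nu$, the set $\U_{\nu,S}$ is a continuous image of the product of $A^\nu$ and a simplex. For $\nu=\infty$, it is a continuous image of the product of $[0,S]$ and the weakly compact convex set $L^2([0,S];A)$. Hence it is compact and locally connected. Truncation joins each control to the one of duration zero, so $\U_{\nu,S}$ is a locally connected continuum.

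We shall use the following compactness property.
\begin{itemize}
\item[(K)] Let $\alpha_j\to\alpha$ in $\U_{\nu,S}$ and $x_j\to x$. Let $g_j,g$ be continuous dynamics with $\|g_j-g\|\to0$, where $g$ has linear growth and, if $\nu=\infty$, is affine in $a$. Then any trajectories $z_j$ of $(g_j,\alpha_j)$ from $x_j$ have a subsequence converging uniformly to a trajectory of $(g,\alpha)$ from $x$.
\end{itemize}
The subsequence is given by Gronwall's lemma and Ascoli's theorem. One passes to the limit in the integral equation using almost everywhere convergence of a subsequence of controls if $\nu<\infty$, and weak convergence if $\nu=\infty$. When the limit trajectory is unique, the whole sequence converges.

Let $\Theta_\alpha x$ be the final point of the solution of (\ref{ode}) from $x$. By (H1), (H3) and (K), used in both time directions, $\Theta_\alpha$ is a homeomorphism and $\Theta_\alpha^{\pm1}x$ are continuous on $\U_{\nu,S}\times\R^n$.

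In the setting (AF), let $\Pi_k\alpha$ be obtained by averaging $\alpha$ over $k$ equal subintervals of its domain. The map $\Pi_k:\U_{\infty,S}\to\U_{k,S}$ is continuous and converges uniformly to the identity. In the setting (PC), let $\Pi_k$ be the identity.

\medskip
{\it Step 2: a transitive isotopy.} Let $T$ be as in (ii), or $T=+\infty$ in case (i). Fix $x_0\in\Omega$. The admissible controls of duration at most $T$ form a countable increasing union of sets $\U_{\nu,S}$. By Baire's theorem, for one of these sets, say $\U'$, there are nonempty open sets $O^\pm\subset\Omega$ with
$$
O^+\subset\{\Theta_\alpha x_0:\alpha\in\U'\},\qquad O^-\subset\{\Theta_\alpha^{-1}x_0:\alpha\in\U'\}.
$$
Each point of $\Omega$ has a neighborhood which a single control carries into $O^-$, and which is contained in the image of $O^+$ under a single control. Both controls can be taken of duration at most $T$.

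Choose a nonempty open set $\Omega'\supset K$ with compact closure in $\Omega$, and cover this closure by finitely many such neighborhoods. We can pass from any point of $\Omega'$ to any other through $O^-$, $x_0$ and $O^+$. All the controls so obtained lie in one set $\U=\U_{\nu,S}$, with $S$ finite and $S\le4T$. By (F1) there is a continuous surjection $u\mapsto\alpha_u$ from $[0,1]$ onto $\U$. The isotopy $\theta_u\doteq\Theta_{\alpha_u}$ is transitive on $\Omega'$.

\medskip
{\it Step 3: proof of} (i) {\it and} (ii). Fix $x,y\in K$. By Theorem \ref{top}, $y$ is an essential value of $\xi(u_N,\dots,u_1)=\theta_{u_N}\cdots\theta_{u_1}x$. Let $\varepsilon$ be as in (\ref{stable}).

First let $g$ be a perturbation with $\|g-f\|\le2\delta$ which is locally Lipschitz in the state, uniformly in $a$. Let $\tilde\xi(u_N,\dots,u_1)$ be the point that $g$ reaches from $\tilde x$ when $\Pi_k\alpha_{u_1},\dots,\Pi_k\alpha_{u_N}$ are used in succession. By (K), $\tilde\xi$ is continuous. Moreover, we can fix $k$ large and $\delta\in\,]0,\varepsilon[$ small so that $\sup|\tilde\xi-\xi|<\varepsilon$ for all such $g$ and all $|\tilde x-x|<\delta$. Otherwise a sequence of counterexamples, with convergent parameters, would contradict (K) applied $N$ times.

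By (\ref{stable}), $g$ steers $\tilde x$ to every $\tilde y$ with $|\tilde y-y|<\delta$. The control lies in $\U_{\bar\nu,NS}$, for a finite $\bar\nu$ independent of $g,\tilde x,\tilde y$.

Now let $\tilde f$ be merely continuous, with $\|\tilde f-f\|\le\delta$. Using partitions of unity in the state variable, approximate $\tilde f$ uniformly by dynamics $g$ as above. By (K) and the compactness of $\U_{\bar\nu,NS}$, also $\tilde f$ steers $\tilde x$ to $\tilde y$ with a control in this set. A finite covering of $K\times K$ gives (i), and (ii) with $c_n=4N$.

\medskip
{\it Step 4: proof of} (iii). Let $j\ge1$ be an integer and $j\le|y|\le j+1$. Steer $y$ to the origin by (\ref{ode}), and stop when $|z|$ first equals $j-\frac12$. Call the stopped control $\alpha$. By (K), if $k$ is large and $\|g-f\|$ is small, the trajectories of $(g,\Pi_k\alpha)$ starting near $y$ remain within $\frac14$ of this one.

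By compactness there is $\delta_j>0$ such that every $g$ with $\|g-f\|\le\delta_j$ steers each point of the shell $j\le|x|\le j+1$ into the ball $|x|\le j$, while staying in $|x|\ge j-\frac34$. The same argument for $-f$ lets us assume that each point of the shell can also be reached from that ball in this way.

Suppose that $|\tilde f-f|\le\delta_j$ for $|x|\ge j-1$. Take a continuous $\chi$ with values in $[0,1]$, equal to $0$ for $|x|\le j-1$ and to $1$ for $|x|\ge j-\frac34$. The trajectories just found for $g=f+\chi\,(\tilde f-f)$ are trajectories of $\tilde f$.

Choose a continuous $\delta(x)>0$ which is at most $\delta_j$ for $|x|\ge j-1$, for every $j$, and at most the constant given by (i) for the closed unit ball. For the perturbations in (iii), every point can be steered into the unit ball and reached from it. Part (i) concludes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{cost}}

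For (i), assume $\V(x)<+\infty$ and fix $\varepsilon\in\,]0,1[$. Let $\Lambda$ bound $|f|+1$ and $l+1$ within distance $2$ of $\partial\C$, and choose $T$ with $2c_nT\Lambda\le\varepsilon$. Each $\bar x\in\partial\C$ is the center of an open ball of radius at most $1$ whose points can be steered to one another in time at most $2T$. Let $B_{\bar x}$ be the concentric open ball of half the radius.

Take a competitor $(z,\alpha)$ for $\V(x)$ with cost less than $\V(x)+\varepsilon$. Since $\partial\C$ is compact, $z(t_1)\in B_{\bar x}$ for some $t_1<T_z$ and some $\bar x$. Approximating $\alpha$ in $L^1$ and using (K), we may suppose that it is piecewise constant on $[0,t_1]$, with the same two properties on that interval.

By (K), for large $j$ a trajectory of $(f_j,\alpha)$ from $x_j$ is in $B_{\bar x}$ at time $t_1$, and has $l_j$-cost less than $\V(x)+\varepsilon$. By Theorem \ref{main} (ii), for large $j$ it can be continued to $\bar x$ in time at most $2c_nT$. The continuation stays within distance $2$ of $\bar x$ and costs at most $\varepsilon$. This proves (i).

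Theorem 1.1 of \cite{MR} states that $\V\le U/\bar p_0$ for every Minimum Restraint Function with $\bar p_0>0$. The controls built in its proof (Section 3.2 and Lemma 4.1 there) are piecewise constant on compact subintervals, hence admissible in both of our settings. So (ii) follows from (i).

For (iii), take a subsequence along which $\W_j(x_j)$ tends to its lower limit, which we may suppose finite, and choose almost optimal trajectories. Their durations are bounded, because $\inf l>0$. By (K), along a further subsequence the controls converge weakly and the trajectories converge uniformly to a solution of (\ref{ode}) from $x$ to $\C$. As $l$ is convex in $a$, its cost is at most $\liminf_j\W_j(x_j)$. Stopping it when it first meets $\C$ gives a competitor for $\V(x)$. \hfill$\Box$

\section{Proofs of the technical results}\label{tech}

\subsection{Local homology in a tower}

A {\it tower} is a sequence of families $(W_r,E)$, $r\ge1$, with continuous maps $J:W_r\to W_{r+1}$ such that $E\circ J=E$. Let $S\subset\R^n$ be bounded, and closed in some open set $O$. Taking preimages in $W_r$, set
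$$
h^r(S)\doteq H_*\big(E^{-1}(O)\,|\,E^{-1}(S)\big).
$$
By excision this does not depend on $O$. We write $h^r(y)$ for $h^r(\{y\})$, and $J$ also for the induced map $h^r(S)\to h^{r+1}(S)$. We call $S$ {\it $(r,s)$-null} if $J^{s-r}:h^r(S)\to h^s(S)$ vanishes in all degrees.

If $S'$ is closed in $S$, there is a restriction map $c\mapsto c|_{S'}$, and the sequence of a triple gives the exact sequence
\begin{equation}\label{triple}
h^r_{q+1}(S')\stackrel{\partial}{\longrightarrow}h^r_q(S\setminus S')\longrightarrow h^r_q(S).
\end{equation}
Let $\lambda$ be a coordinate function, and cut $S$ into finitely many slabs $S_i=S\cap\{\tau_{i-1}\le\lambda\le\tau_i\}$. The Mayer--Vietoris sequence for the union of the even slabs and the union of the odd ones reads
\begin{equation}\label{MV}
\begin{array}{l}
\bigoplus_ih^r_{q+1}(S_i)\stackrel{\Delta}{\longrightarrow}\bigoplus_ih^r_{q+1}(S_i\cap S_{i+1})\stackrel{\partial}{\longrightarrow}h^r_q(S)\\[2mm]
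\hspace{3cm}\longrightarrow\bigoplus_ih^r_q(S_i)\stackrel{\Delta}{\longrightarrow}\bigoplus_ih^r_q(S_i\cap S_{i+1}),
\end{array}
\end{equation}
where $\Delta$ takes differences of restrictions. These maps commute with $J$. They also commute with the map $E_*$ into the groups of the constant tower $(\R^n,{\rm id})$.

\begin{Lemma}\label{tower}
In any tower the following hold.
\begin{itemize}
\item[\bf (a)] If $c\in h^r(S)$ vanishes on every slice $S\cap\{\lambda=\tau\}$, then for some choice of slabs $c$ is in the image of the map $\partial$ in (\ref{MV}).
\item[\bf (b)] Choose $j$ coordinates and levels $r_0<\dots<r_{2^j}$. Suppose that every set obtained from $S$ by fixing the values of these coordinates is $(r_i,r_{i+1})$-null for all $i<2^j$. Then $S$ is $(r_0,r_{2^j})$-null.
\item[\bf (c)] Let $r_0<\dots<r_{2^n}$, and let $B$ be an open ball meeting $E(W_{r_0})$. There are $p\in B$ and $i<2^n$ such that $\{p\}$ is not $(r_i,r_{i+1})$-null.
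\end{itemize}
\end{Lemma}

\noindent{\sc Proof.} (a) For each $\tau$, the class $c$ has a representative $\kappa$ in $E^{-1}(O)$ such that $E(|\kappa|)$ misses the slice at $\tau$. The set $E(|\kappa|)\cap S$ is compact, so it misses a slab around that slice. By compactness of $\overline{\lambda(S)}$, the class $c$ vanishes on all slabs of a fine enough partition. Now use (\ref{MV}).

(b) We argue by induction, the case $j=0$ being trivial. Slice $S$ along one of the $j$ coordinates and set $s=r_{2^{j-1}}$. Each slice is both $(r_0,s)$-null and $(s,r_{2^j})$-null. By (a), the image in $h^s(S)$ of a class of level $r_0$ is $\partial d$, where $d$ is a finite collection of classes on slices. These classes vanish at level $r_{2^j}$.

(c) Otherwise $B$ would be $(r_0,r_{2^n})$-null by (b). But $h^r_0(B)=H_0(E^{-1}(B))$, and the class of a point never vanishes. \hfill$\Box$

\subsection{Proof of Proposition \ref{exchange}}

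The inverse isotopy is also transitive on $\Omega$, so it suffices to prove the first assertion. We may assume that $X=[0,1]^L$ is a single forward family, from $x\in\Omega$. In this subsection a word $w=(u_k,\dots,u_1)$ acts by $\theta_{u_k}\cdots\theta_{u_1}$, and words are multiplied by concatenation. Thus $\xi(v)=vx$.

\medskip
{\it Step 1: a surviving class.} Choose $u$ with $\theta_uy=x$, and fix $a\in K$. The word $au$ fixes $y$. Therefore
$$
W_r=[0,1]^{r(L+1)},\qquad E(w)=wy,\qquad J(w)=wau
$$
defines a tower, and $y\in E(W_1)$. Apply Lemma \ref{tower} (c) with $r_i=i+1$, on a ball around $y$ contained in $\Omega$. We obtain $r\le2^n$, $p\in\Omega$ and $c\in h^r_q(p)$, for some $q$, with $Jc\ne0$.

Let $Y=W_r$ with the map $\eta(w)=w^{-1}p$. Up to the order of the coordinates, this is a backward family of length at most $2^n(L+1)$. Since $E^{-1}(p)=\eta^{-1}(y)$, we have $c\in H_q(Y\,|\,\eta^{-1}(y))$.

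Let $D=\{(w,v)\in Y\times X:\eta(w)=\xi(v)\}$. The map $J$ is the composition of $w\mapsto(w,a)$ and $(w,v)\mapsto wvu$. Moreover $E(wvu)=p$ exactly when $(w,v)\in D$. Hence $c\times a\ne0$ in $H_q(Y\times X\,|\,D)$, and there is
$$
\omega\in H^q(Y\times X\,|\,D)\qquad\hbox{with}\qquad\langle\omega,c\times a\rangle=1 .
$$

Represent $c$ by a chain $\kappa$, and let $B$ be an open ball around $y$ whose closure misses $\eta(|\partial\kappa|)$. By homotopy, $v\mapsto\langle\omega,\kappa\times v\rangle$ is constant on each path component of $\xi^{-1}(B)$. These components are open. On $K$ the function equals $\langle\omega,c\times v\rangle$, whatever $\kappa$ is. So it equals $1$ on a neighborhood of $a$ in $K$.

By compactness we obtain finitely many data $(Y_i,\eta_i,c_i,\omega_i)$ such that each $v\in K$ satisfies $\langle\omega_i,c_i\times v\rangle=1$ for some $i$. We shall show that the disjoint union of the germs $(Y_i,\eta_i^{-1}(y))$ has the required property.

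\medskip
{\it Step 2: choice of the neighborhood.} Let open sets $Y_i'\supset\eta_i^{-1}(y)$ be given. By excision, represent $c_i$ by a chain $\kappa_i$ in $Y_i'$. Take one ball $B$ as above for all the $\kappa_i$. Let $X'$ be the union of the path components of $\xi^{-1}(B)$ that meet $K$.

Suppose that $(Z,\zeta)$ crosses $X'$. Then it crosses one of these components, say $X''$. For one index $i$, which we drop from the notation,
\begin{equation}\label{one}
\langle\omega,\kappa\times v\rangle=1\qquad\forall v\in X''.
\end{equation}

\medskip
{\it Step 3: transfer of the crossing.} We pull all classes back to $P=Y'\times X''\times Z$, and set $D_*=\{\xi=\eta=\zeta\}\subset P$. Consider on $[0,1]\times P$ the class
$$
\omega\smile\big((1-s)\xi+s\eta-\zeta\big)^*\mu,\qquad s\in[0,1].
$$
Its factors are relative to the complements of two closed sets whose intersection is $[0,1]\times D_*$. So it is a class of the pair $[0,1]\times(P,P\setminus D_*)$. Its restrictions to $s=0$ and $s=1$ therefore agree:
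\begin{equation}\label{cup}
\omega\smile\mu_{X''Z}=\omega\smile\mu_{Y'Z}\qquad\hbox{in }H^{q+n}(P\,|\,D_*).
\end{equation}

Choose a relative cycle $e$ in $X''\times Z$ with $\langle\mu_{X''Z},e\rangle=1$. Then $e\frown\mu_{X''Z}\in H_0(X''\times Z)$ is the class of an odd number of points. The product $\kappa\times e$ is a cycle relative to the union of the open sets $\{\eta\notin\overline B\}$ and $\{\xi\ne\zeta\}$. On the first of them $\xi\ne\eta$. The product formulas and (\ref{one}) give
$$
\big\langle\omega\smile\mu_{X''Z},\,\kappa\times e\big\rangle=\big\langle\omega,\,\kappa\times(e\frown\mu_{X''Z})\big\rangle=1 .
$$
By (\ref{cup}), $\mu_{Y'Z}\ne0$. Thus $Z$ crosses $Y'$. \hfill$\Box$

\begin{Remark}{\rm Step 3 is a transfer argument, in the spirit of Dold's fixed point transfer \cite{Do}.}
\end{Remark}

\subsection{Proof of Proposition \ref{alternating}}

We show that local homology classes can be continued along segments, with a controlled increase of level. The transport of local homology along paths is a known tool in the study of homogeneous spaces; see Bryant \cite{Br}. Step 3 below is akin to the approximation of curves used by Avila and Viana \cite{AV}.

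\medskip
{\it Step 1: alternating words.} In this subsection $W_r=I^{2r}$, and a word $w=(u_{2r},\dots,u_1)$ acts by $\theta^{-1}_{u_{2r}}\theta_{u_{2r-1}}\cdots\theta^{-1}_{u_2}\theta_{u_1}$. The reversed word $\bar w$ acts by the inverse homeomorphism. Fix $u_0\in I$ and set $o=(u_0,u_0)$. Consider the tower
$$
E(w)=wx_0,\qquad J(w)=ow,
$$
and its fibers $F_r(y)\doteq W_r\cap E^{-1}(y)$. If $\theta_ux_0$ is interior to $\{\theta_{u'}x_0:u'\in I\}$, the points $\theta_u^{-1}\theta_{u'}x_0$ fill a neighborhood of $x_0$. So $E(W_1)$ contains an open ball $B_0$.

Left multiplication by $v\in W_k$ induces $v_*:h^r(y)\to h^{r+k}(vy)$. We have
\begin{equation}\label{rules}
(vv')_*=v_*v'_*,\qquad o_*=J,\qquad Jv_*=v_*J,\qquad\bar v_*v_*=J^{2k}.
\end{equation}
It suffices to check the last two rules for $v=(u,u')\in W_1$. Two equal adjacent entries can be moved together without changing the homeomorphism. This gives the paths
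$$
\begin{array}{l}
vo=(u,u',u_0,u_0)\sim(u,u',u',u')\sim(u,u,u,u')\sim(u_0,u_0,u,u')=ov,\\[1mm]
\bar vv=(u',u,u,u')\sim(u',u',u',u')\sim oo,
\end{array}
$$
and hence the required homotopies of maps of pairs.

A chain $\kappa$ in $W_r$ defines a class $[\kappa]_y\in h^r(y)$ for each $y\notin E(|\partial\kappa|)$. By compactness of supports, an equality $[\kappa]_y=[\kappa']_y$ persists at all nearby points. If $v_t$ is a path of words, then
\begin{equation}\label{hom}
v_t^{-1}y\notin E(|\partial\kappa|)\quad\forall t\in[0,1]\qquad\Longrightarrow\qquad[v_0\kappa]_y=[v_1\kappa]_y .
\end{equation}
Consequently, for $S$ compact and $c\in h^r(S)$,
\begin{equation}\label{LC}
w\mapsto\bar w_*(c|_{E(w)})\in h^{r+k}(x_0)\quad\hbox{is locally constant on }W_k\cap E^{-1}(S).
\end{equation}

Finally, suppose that $S$ is compact and that $W_r\cap E^{-1}(S)$ is the disjoint union of two compact sets $F',F''$. Then $h^r(S)=H_*(W_r\,|\,F')\oplus H_*(W_r\,|\,F'')$. The first component of a class, viewed in $h^r(S)$, will be called its {\it part on} $F'$. Taking parts commutes with restriction. The part of $v_*c$ on a clopen subset $P$ of a fiber is $v_*$ of the part of $c$ on $\{w:vw\in P\}$.

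\medskip
{\it Step 2: unique continuation.} We prove the following statement.

\smallskip
{\it If $S\subset B_0$ is a closed segment and $c\in h^r(S)$ vanishes at a point $y'\in S$, then $J^{2r+6}c|_y=0$ for all $y\in S$.}
\smallskip

The map (\ref{LC}) with $k=1$ takes finitely many values. The images under $E$ of its level sets are compact and cover the connected set $S$. So there are points $p_0=y,p_1,\dots,p_\ell=y'$ such that any two consecutive ones lie in one of these images. Put $c_i=c|_{p_i}$. For each $i\ge1$ there are $w,w'\in W_1$ with $p_{i-1}=wx_0$, $p_i=w'x_0$ and $\bar w_*c_{i-1}=\bar w'_*c_i$. The word $v_i=w'\bar w\in W_2$ then satisfies
\begin{equation}\label{chain}
v_ip_{i-1}=p_i,\qquad v_{i*}c_{i-1}=J^2c_i .
\end{equation}
The number $\ell$ is not under control, so we cannot simply iterate this relation.

Call a sequence $(P_0,\dots,P_\ell)$ {\it compatible} if each $P_i$ is clopen in $F_{r+2}(p_i)$, if $P_0=F_{r+2}(p_0)$, and if for all $i\ge1$
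\begin{equation}\label{comp}
oow\in P_{i-1}\iff v_iw\in P_i\qquad\forall w\in F_r(p_{i-1}).
\end{equation}
The sequence of full fibers is compatible, and $P_0\ne\emptyset$. Choose a compatible sequence for which $j\doteq\max\{i:P_i\ne\emptyset\}$ is as small as possible.

Let $c_i'$ be the part of $c_i$ on $\{w\in F_r(p_i):oow\in P_i\}$. Then $c_0'=c_0$. Taking parts on $P_i$ in (\ref{chain}), and using (\ref{comp}), we get $v_{i*}c'_{i-1}=J^2c_i'$. Moreover $c_j'=0$. If $j=\ell$, this holds because $c_\ell=0$. If $j<\ell$, it holds because $P_{j+1}=\emptyset$, so that by (\ref{comp}) $c_j'$ is the part of $c_j$ on the empty set.

For $b\in F_{r+2}(p_i)$ define $\Psi_i(b)=\bar b_*J^2c_i'\in h^{2r+4}(x_0)$. These functions are locally constant by (\ref{LC}), and $\Psi_j\equiv0$. For $w\in F_r(p_{i-1})$, the rules (\ref{rules}) give
$$
\Psi_i(v_iw)=\bar w_*\bar v_{i*}v_{i*}c'_{i-1}=\bar w_*J^4c'_{i-1}=\Psi_{i-1}(oow).
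$$
If $\Psi_0$ had no zero, the sets $P_i\cap\{\Psi_i\ne0\}$ would form a compatible sequence, with empty terms for $i\ge j$. This contradicts the choice of $j$. Hence $\bar b_*J^2c_0=0$ for some $b\in F_{r+2}(y)$. Applying $b_*$, we obtain $J^{2r+6}c_0=0$.

\medskip
{\it Step 3: lifting segments.} Apply Lemma \ref{tower} (c) on $B_0$, with $r_0=1$ and $r_{i+1}=3r_i+6$. We find a level $R$, bounded in terms of $n$, a point $y_0\in B_0$ and a chain $\kappa_0$ in $W_R$ such that $J^{2R+6}[\kappa_0]_{y_0}\ne0$. Let $Q\subset B_0$ be a closed cube centered at $y_0$ which misses $E(|\partial\kappa_0|)$.

For every $y\in Q$, some continuum in $W_R\cap E^{-1}([y_0,y])$ meets both $F_R(y_0)$ and $F_R(y)$. Otherwise, split this compact set by (F2). The part of $[\kappa_0]\in h^R([y_0,y])$ on the piece containing $F_R(y_0)$ would equal $[\kappa_0]_{y_0}$ at $y_0$ and vanish at $y$. This contradicts Step 2.

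Let $\Gamma_y$ be the set of pairs $(w_0,w_1)\in F_R(y_0)\times F_R(y)$ whose two members lie in one such continuum. Each $\Gamma_y$ is nonempty, and $\Gamma\doteq\bigcup_{y\in Q}\Gamma_y$ is compact by (F3).

\medskip
{\it Step 4: transport.} We claim that, for $y\in Q$ and every level $s$, the map
$$
T_y\doteq J^{2R}(w_1\bar w_0)_*:h^s(y_0)\to h^{s+4R}(y)
$$
does not depend on $(w_0,w_1)\in\Gamma_y$.

Take a second pair $(w_0',w_1')\in\Gamma_y$, and let $C,C'$ be the two continua. We first show that $(w_0,w_0')$ and $(w_1,w_1')$ lie in a subcontinuum of
$$
\Sigma\doteq\{(w,w')\in C\times C':E(w)=E(w')\}.
$$
If $y=y_0$, then $\Sigma=C\times C'$. Otherwise identify $[y_0,y]$ with $[0,1]$. Join $w_0$ to $w_1$ in $C$, and $w_0'$ to $w_1'$ in $C'$, by finite sequences with steps smaller than $\varepsilon$. Interpolate the values of $E$ linearly along both sequences, and apply (F4). Rounding the resulting parameters to nearest vertices gives a finite sequence in $C\times C'$ from $(w_0,w_0')$ to $(w_1,w_1')$. Its steps, and the differences $|E(w)-E(w')|$ along it, tend uniformly to zero with $\varepsilon$. A Hausdorff limit of these finite sets is the required subcontinuum.

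The map $(w,w')\mapsto\bar w'w$ sends $\Sigma$ into $F_{2R}(x_0)$, a set which is invariant under reversal. By (\ref{LC}),
$$
\bar w'_{1*}w_{1*}=\bar w'_{0*}w_{0*}\qquad\hbox{on }h^{s+R}(x_0).
$$
Compose with $w'_{1*}$ on the left and with $\bar w_{0*}$ on the right. By (\ref{rules}), this proves the claim.

Next, fix $c=[\kappa]_{y_0}\in h^s(y_0)$. We show that a chain $\kappa'$ representing $T_yc$ at one point $y\in Q$ represents $T_{y'}c$ at all nearby points $y'\in Q$. Suppose that this fails along a sequence $y_i\to y$. Write $T_{y_i}=J^{2R}v_{i*}$, where $v_i$ is the word $w_1\bar w_0$ of a pair in $\Gamma_{y_i}$. By compactness of $\Gamma$ we may assume $v_i\to v$, with $T_y=J^{2R}v_*$. For large $i$,
$$
[\kappa']_{y_i}=[o^{2R}v\kappa]_{y_i}=[o^{2R}v_i\kappa]_{y_i}=T_{y_i}c .
$$
The first equality holds because it holds at $y$. The second is (\ref{hom}) along the straight path from $v$ to $v_i$, on which the preimage of $y_i$ stays near $y_0$. This is a contradiction.

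We deduce the following extension property.

\smallskip
{\it If $S\subset Q$ is a closed segment, $p\in S$ and $d\in h^s(p)$, then $J^{6R}d$ is the restriction of a class in $h^{s+6R}(S)$.}
\smallskip

Indeed, write $T_p=J^{2R}v_*$ with $v\in W_{2R}$, and set $c=\bar v_*d$. Then $T_pc=J^{6R}d$. On each piece of a fine subdivision of $S$, a single chain represents all the classes $T_yc$. The classes so obtained agree at the junctions, so they glue by (\ref{MV}).

\medskip
{\it Step 5: half-open segments.} Set $\varrho(s)=3s+6+6R$. We show that if $p\ne p'$ are points of $Q$, then $S=[p,p'[$ is $(s,\varrho(s))$-null for every $s$.

The set $S$ is closed in $\R^n\setminus\{p'\}$. So a class $c\in h^s(S)$ is represented by a chain whose image misses $p'$. This chain defines a class on $[p,p']$ which vanishes at $p'$. By Step 2, $J^{2s+6}c$ vanishes at every point of $S$. By Lemma \ref{tower} (a),
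$$
J^{2s+6}c=\partial(d_1,\dots,d_{k-1}).
$$
Here $S_1,\dots,S_k$ are consecutive pieces of $S$, starting from $p$, and $d_i$ is a class at the point $S_i\cap S_{i+1}$.

Extend $J^{6R}d_i$ to the closed segment $S_1\cup\dots\cup S_i$. Take its restrictions to $S_1,\dots,S_i$, and take zero on the other pieces. The image of this collection under $\Delta$ is $J^{6R}d_i$ at the $i$-th junction and zero at the others. Thus $J^{6R}(d_1,\dots,d_{k-1})$ is in the image of $\Delta$, and $J^{2s+6+6R}c=0$ by (\ref{MV}).

\medskip
{\it Step 6: conclusion.} For a small $\varepsilon>0$ and $0\le j\le n$, let
$$
Q_j\doteq y_0+\big(\,]0,\varepsilon[^{\,j}\times\{0\}^{n-j}\big)\subset Q .
$$
The set $Q_j\cup Q_{j-1}$ is locally closed, and $Q_{j-1}$ is closed in it. Fixing its first $j-1$ coordinates leaves a half-open segment or the empty set. By Step 5 and Lemma \ref{tower} (b), it is $(s,\varrho_j(s))$-null for every $s$, where $\varrho_j$ is the $2^{j-1}$-fold iterate of $\varrho$.

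Let $s_n=1$, and let $d_n\in h^1_0(Q_n)$ be the class of a point. Then $E_*d_n\ne0$. Suppose that $j\ge1$ and that $d_j\in h^{s_j}_{n-j}(Q_j)$ satisfies $E_*d_j\ne0$. Set $s_{j-1}=\varrho_j(s_j)$. At this level the image of $d_j$ in the group of $Q_j\cup Q_{j-1}$ vanishes. By (\ref{triple}),
$$
J^{s_{j-1}-s_j}d_j=\partial d_{j-1}\qquad\hbox{for some }d_{j-1}\in h^{s_{j-1}}_{n-j+1}(Q_{j-1}).
$$
Since $\partial E_*d_{j-1}=E_*d_j$, we have $E_*d_{j-1}\ne0$.

We arrive at $d_0\in h^{s_0}_n(y_0)$ with $E_*d_0\ne0$ in $H_n(\R^n\,|\,y_0)$. Thus $y_0$ is an essential value of $W_{s_0}$, and $s_0$ is bounded in terms of $n$. Choose $w\in F_1(y_0)$. Left multiplication by $\bar w$ shows that $x_0$ is an essential value of $W_{s_0+1}$. Applying $J$, we get the same for all higher levels, and in particular for a level $N_0$ depending only on $n$. \hfill$\Box$

\section{A remark on the cost estimate}\label{last}

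When $l$ is only non-negative, the inequality in Theorem \ref{cost} (i) can be strict. Take $n=1$, $A=[-1,1]$, $\C=\{0\}$, $f(x,a)=a$ and $l=l_j=|a|$. Then $\V(1)=1$. For $f_j(x,a)=a-1/j$, the zero control reaches the target at no cost, so $\W_j(1)=0$. Hence the positivity assumption in (iii) cannot simply be dropped. Under the sign condition of \cite{MR} alone, what persists is the upper bound, which is also the kind of estimate that a Minimum Restraint Function provides.

The proof uses local controllability both to and from the boundary points, because Proposition \ref{exchange} needs loops. We do not know whether controllability to those points would be enough.

\end{document}
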